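\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}_P}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\dW}{d_{\mathcal{W}}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\dv}{div}

\title{Lower Bounding Stein Discrepancies\\ with Extremal Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To trust a Stein discrepancy as a measure of sample quality, one must know that it cannot vanish unless the sample approaches its target.
Gorham and Mackey proved this guarantee, in Wasserstein distance, for strongly log-concave targets whose log densities have bounded third and fourth derivatives.
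Their proof solves the Stein equation and bounds three derivatives of the solution by coupling Langevin diffusions.
We give a one-page proof that uses neither the equation nor the diffusion.
We take a test function that attains the Wasserstein distance and observe that it cannot be improved by a translation or by a gradient flow.
Adding these two optimality conditions produces the Stein operator.
The proof keeps the original cube-root rate and needs no fourth derivative.
Applied to smooth test functions, the same argument recovers the original dimension-free bound with smaller constants.
\end{abstract}

\section{Introduction}

When a sampler is biased, diagnostics that take its eventual convergence for granted can be misleading.
Gorham and Mackey~\cite{GM15} responded by turning Stein's method~\cite{Stein72} into a quality measure, the \emph{classical Stein discrepancy}, which depends on the target only through the gradient of its log density.
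Their main theorem~\cite[Thm.~2]{GM15} concerns a target $P$ on $\R^d$ whose log density is strongly concave and has bounded, continuous third and fourth derivatives.
It states that every sequence of probability measures with vanishing Stein discrepancy converges to $P$ in Wasserstein distance.
The bulk of the proof occupies a companion paper~\cite{MG16}, which solves the Stein equation for every smooth test function and establishes the regularity of the solution.

To bound the distance from $P$ to a given measure, however, one only needs to handle the worst test function.
We show that the gradient of that function, once smoothed, is already a suitable input for the Stein operator, so that there is no equation to solve.
Beyond calculus and integration theory, we use only the Arzel\`a--Ascoli theorem, Rademacher's theorem (a Lipschitz function is differentiable almost everywhere), and the basic theory of ordinary differential equations.
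We recall the definitions in Section~\ref{sec:measures}, describe the argument and state the results in Section~\ref{sec:method}, and compare with earlier work in Section~\ref{sec:related}.
The proofs are in the appendix. Appendix~\ref{sec:proof-main} alone contains the entire proof of the main theorem.

\textbf{Notation}\quad
We write $|\cdot|$ for the Euclidean norm and for the operator norms that it induces on matrices and tensors.
For a scalar- or vector-valued function $f$ and $j\geq1$, $M_j(f)$ is the Lipschitz constant of $\nabla^{j-1}f$, which equals $\sup_x|\nabla^jf(x)|$ when $f\in C^j$.
A function $f\in C^2$ is $k$-strongly concave, for $k>0$, if $\nabla^2f\preceq-kI$ everywhere.

\section{Quality Measures and Reference Metrics}\label{sec:measures}

Let $P$ have a positive $C^1$ density $p$ on $\R^d$, with score $b\defeq\nabla\log p$.
Throughout, $\mu$ is an arbitrary probability measure on $\R^d$, $X\sim\mu$, and $Z\sim P$.
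The Langevin \emph{Stein operator} acts on functions $g:\R^d\to\R^d$ by
\[
\T g\defeq\inner{b}{g}+\dv g=\dv(pg)/p .
\]
For constants $c=(c_1,c_2,c_3)$, the associated \emph{Stein set} and \emph{Stein discrepancy} are
\[
\G^c\defeq\{g\in C^1:\ \sup\nolimits_x|g(x)|\leq c_1,\ M_1(g)\leq c_2,\ M_2(g)\leq c_3\},
\qquad
\Sd_c(\mu)\defeq\sup_{g\in\G^c}|\E[\T g(X)]| .
\]
The choice $c=(1,1,1)$ gives the classical Stein set $\G$ and the classical Stein discrepancy $\Sd(\mu)$.
We take the discrepancy to be infinite if some $\T g$ is not $\mu$-integrable.\footnote{One may instead omit from the supremum those $g$ whose expectation is undefined, as in~\cite{BSGM24}. For the targets of Theorem~\ref{thm:main} the two conventions agree. Indeed, $\nabla^2b$ is bounded and $|\nabla b|=O(1+|x|)=O(1+|b|)$, so $g=b/\sqrt{1+|b|^2}$ lies in a multiple of $\G$. Since $\T g-|b|$ is bounded, a finite supremum forces $\E|b(X)|<\infty$, and then every $\T g$ is integrable.}

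We compare these quantities with two metrics of the form $d_{\mathcal H}(\mu,P)\defeq\sup_{f\in\mathcal H}|\E[f(X)]-\E[f(Z)]|$.
The \emph{Wasserstein distance} $\dW$ and the \emph{smooth function distance} $\dM$ correspond to
\[
\mathcal W\defeq\{f:M_1(f)\leq1\}
\qquad\text{and}\qquad
\mathcal M\defeq\{f\in C^3:M_1(f),M_2(f),M_3(f)\leq1\}.
\]
The definitions in~\cite{GM15} allow any norm on $\R^d$.
Since all such norms are equivalent and $\T$ is linear, a change of norm alters $\Sd$ and $\dW$ by at most constant factors, uniformly in $\mu$.
Theorem~\ref{thm:main} below therefore holds for every norm once it holds for the Euclidean one.

\section{Stein's Method without the Stein Equation}\label{sec:method}

Our argument has three steps, which we first describe without regard to smoothness.
\begin{enumerate}
\item Choose $h\in\mathcal W$ to maximize $\Lambda(f)=\E[f(X)]-\E[f(Z)]$, so that $\Lambda(h)=\dW(\mu,P)$.
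\item Perturb $h$ in two ways. Its translates lie in $\mathcal W$, so the second-derivative test gives $\Lambda(\Delta h)\leq0$.
If $\log p$ is $k$-strongly concave and $\phi_t$ is the flow of $b$, then $e^{kt}h\circ\phi_t$ also lies in $\mathcal W$, so the first-derivative test gives $\Lambda(\inner{b}{\nabla h})\leq-k\Lambda(h)$.
\item Add the two inequalities. Since $\T\nabla h=\inner{b}{\nabla h}+\Delta h$ has mean zero under $P$, the sum reads $k\,\dW(\mu,P)\leq-\E[\T\nabla h(X)]$.
\end{enumerate}
The only obstacle is that $\nabla h$ may be too rough to lie in a Stein set.
Each of the next two subsections removes this obstacle in its own way.

\subsection{Controlling the Wasserstein Distance}

The first remedy is to add a little smooth noise to $X$ and $Z$ before maximizing.

\begin{theorem}[Wasserstein Control for Strongly Log-concave Targets]\label{thm:main}
If $\log p\in C^3(\R^d)$ is strongly concave with bounded third derivative, then there is a constant $C$, depending only on $P$, such that every probability measure $\mu$ satisfies
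\[
\dW(\mu,P)\leq C\max\big(\Sd(\mu),\,\Sd(\mu)^{1/3}\big).
\]
In particular, for any probability measures $(\mu_m)_{m\geq1}$, $\Sd(\mu_m)\to0$ implies $\dW(\mu_m,P)\to0$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Thm.~2]{GM15} and dispenses with its assumption on the fourth derivative.
The exponent $1/3$ is the one that the original proof yields.
As in the original theorem, the score need not be Lipschitz: the target $p(x)\propto\exp(-(1+|x|^2)^{3/2})$ is covered, although its score grows quadratically.

\subsection{Recovering Dimension-free Constants}

The proof in~\cite{GM15} passes through an explicit bound on $\dM$, which is useful in its own right.
Theorem~\ref{thm:main} does not need this bound, but it follows from the second remedy, which is to maximize over smooth functions.

\begin{theorem}[Smooth Function Control with Explicit Constants]\label{thm:smooth}
If $\log p\in C^4(\R^d)$ is $k$-strongly concave with $M_3(\log p)\leq L_3$ and $M_4(\log p)\leq L_4$, and
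\[
c_1=\frac1k,\qquad c_2=\frac{1+L_3c_1}{2k},\qquad c_3=\frac{1+3L_3c_2+L_4c_1}{3k},
\]
then $\dM(\mu,P)\leq\Sd_c(\mu)\leq\max(c_1,c_2,c_3)\,\Sd(\mu)$ for every probability measure $\mu$.
\end{theorem}

Term by term, these constants are no larger than those supplied by \cite[Thm.~2.1]{MG16}:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|ccc}
 & c_1 & c_2 & c_3\\ \hline
\text{Mackey and Gorham} & \frac1k & \frac1{2k}+\frac{L_3}{k^2} & \frac1{3k}+\frac{3L_3}{2k^2}+\frac{L_4}{2k^2}+\frac{3L_3^2}{k^3}\\
\text{Theorem~\ref{thm:smooth}} & \frac1k & \frac1{2k}+\frac{L_3}{2k^2} & \frac1{3k}+\frac{L_3}{2k^2}+\frac{L_4}{3k^2}+\frac{L_3^2}{2k^3}
\end{array}
\]

\section{Discussion of Related Work}\label{sec:related}

We have derived the lower bound of~\cite{GM15} from two optimality conditions for a single test function.
The original route~\cite{MG16} represents the Stein solution as a time integral along the Langevin diffusion.
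It then estimates differences of up to eight synchronously coupled diffusions, deduces that the solution is smooth, and verifies that it solves the equation.
Gorham, Duncan, Vollmer, and Mackey~\cite[Thms.~5--7]{GDVM19} start instead from the Wasserstein decay of the diffusion semigroup, and the recent monograph~\cite{LMO26} quotes the result in their form.
They too construct a Stein solution and establish its regularity.
Their theorems cover many targets that are not log-concave and, under extra smoothness, give a near-linear rate that we do not recover.
They assume a Lipschitz drift, which \cite[Thm.~2]{GM15} does not.
Our balancing of a smoothing error of order $\epsilon$ against a derivative bound of order $\epsilon^{-2}$ is standard and is also the source of the cube roots in \cite{MG16,GDVM19}.

For kernel Stein discrepancies, Barp et al.~\cite{BSGM24} avoid the Stein equation by compactness.
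They prove tightness and, separately, identify limit points using Schwartz distributions.
Kanagawa et al.~\cite{KBGM22} add uniform integrability to reach Wasserstein convergence when the drift grows at most linearly.
That route gives no rate, and the rates in~\cite{KBGM22} again rest on bounds for Stein solutions.
Here a single inequality replaces all three stages and supplies the rate.

The ideas behind our two perturbations come from optimal transport.
Di Marino, Murro, and Radici~\cite{DMR23} prove the five gradients inequality by translating optimal Kantorovich potentials and using their optimality, and our translation step is the same device.
Natile, Peletier, and Savar\'e~\cite{NPS11} use Kantorovich duality to prove that Fokker--Planck equations with monotone drift contract transport costs.
For measures with smooth positive densities, Bolley, Gentil, and Guillin~\cite{BGG12} split the dissipation of the quadratic Wasserstein distance into a diffusion term of favorable sign and a drift term controlled by monotonicity.
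Our argument is a static, dual form of that splitting.
What we contribute is its use to bound a Stein discrepancy from below for an arbitrary, possibly discrete, measure.

\appendix

\section{Proof of Theorem~\ref{thm:main}: Wasserstein Control for Strongly Log-concave Targets}\label{sec:proof-main}

\paragraph{Preliminaries}
Let $\log p$ be $k$-strongly concave, and set $L\defeq|\nabla b(0)|+M_3(\log p)\geq k$. For all $x,y$ and all $|z|\leq1$,
\begin{equation}\label{eq:score}
\inner{b(x)-b(y)}{x-y}\leq-k|x-y|^2
\qquad\text{and}\qquad
|b(x+z)-b(x)|\leq L(1+|x|)|z| .
\end{equation}
We may assume that $\Sd(\mu)<\infty$.
Taking $g$ constant then shows that $\E|b(X)|<\infty$, and hence $\E|X|<\infty$, since $k|x|\leq|b(x)-b(0)|$.
The same moments are finite for $Z$, because $p$ has Gaussian decay and $b$ grows at most quadratically.
If $g\in C^1$ is bounded with bounded gradient, then each $\partial_j(pg_j)$ is integrable and $pg_j$ vanishes at infinity. Integrating first in $x_j$ gives
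\begin{equation}\label{eq:zero}
\E[\T g(Z)]=\textstyle\int\dv(pg)\,dx=0 .
\end{equation}

Let $\phi_t(x)$ solve $\partial_t\phi_t=b(\phi_t)$ with $\phi_0(x)=x$.
The speed does not increase along a trajectory, as $\partial_t|b(\phi_t)|^2=2\inner{b}{(\nabla b)b}(\phi_t)\leq0$, so the flow exists for all $t\geq0$.
By \eqref{eq:score}, we also have $\partial_t|\phi_t(x)-\phi_t(y)|^2\leq-2k|\phi_t(x)-\phi_t(y)|^2$. Thus
\begin{equation}\label{eq:flow}
|\phi_t(x)-x|\leq t|b(x)|
\qquad\text{and}\qquad
M_1(\phi_t)\leq e^{-kt}.
\end{equation}

\paragraph{Choosing the test function}
Let $U$ be independent of $(X,Z)$, with a fixed smooth density $\rho$ supported in the unit ball. For $\epsilon\in(0,1]$, define
\[
\Lambda(f)\defeq\E[f(X+\epsilon U)]-\E[f(Z+\epsilon U)] .
\]
This functional attains its supremum over $\mathcal W$ at some $h$.
Indeed, a maximizing sequence normalized by $f(0)=0$ is dominated by $|x|$ and, by Arzel\`a--Ascoli, has a pointwise convergent subsequence. Set
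\[
u(x)\defeq\E[h(x+\epsilon U)]
\qquad\text{and}\qquad
g(x)\defeq\nabla u(x)=\E[\nabla h(x+\epsilon U)] .
\]
Since $|\nabla h|\leq1$ almost everywhere, placing derivatives on $\rho$ gives $|\nabla^jg|\leq\epsilon^{-j}\int|\nabla^j\rho|$ for $j=0,1,2$.
Hence $\epsilon^2g/\kappa\in\G$ for a constant $\kappa$ depending only on $d$.

\paragraph{Translating}
Every translate of $h$ lies in $\mathcal W$, so the smooth function $z\mapsto\Lambda(h(\cdot+z))=\E[u(X+z)]-\E[u(Z+z)]$ is maximal at $z=0$.
Its Laplacian there is nonpositive:
\begin{equation}\label{eq:translate}
\E[\dv g(X)]-\E[\dv g(Z)]\leq0 .
\end{equation}

\paragraph{Flowing}
By \eqref{eq:flow}, $e^{kt}h\circ\phi_t\in\mathcal W$. Hence $\Lambda(h\circ\phi_t)\leq e^{-kt}\Lambda(h)$ for $t\geq0$, with equality at $t=0$.
As $t\downarrow0$, the quotients $(h\circ\phi_t-h)/t$ converge almost everywhere to $\inner{b}{\nabla h}$, and by \eqref{eq:flow} they are dominated by $|b|$.
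Both $X+\epsilon U$ and $Z+\epsilon U$ have densities, and both integrate $|b|$ by \eqref{eq:score}.
Dominated convergence therefore gives $\Lambda(\inner{b}{\nabla h})\leq-k\Lambda(h)$.

By \eqref{eq:score}, replacing $b(X+\epsilon U)$ with $b(X)$ in this inequality costs at most $L\epsilon(1+\E|X|)$, and likewise for $Z$. Averaging over $U$, we obtain
\begin{equation}\label{eq:drift}
\E[\inner{b(X)}{g(X)}]-\E[\inner{b(Z)}{g(Z)}]\leq-k\Lambda(h)+L\epsilon\,(2+\E|X|+\E|Z|).
\end{equation}

\paragraph{Adding}
By \eqref{eq:zero}, the left sides of \eqref{eq:translate} and \eqref{eq:drift} sum to $\E[\T g(X)]$, which is at least $-\kappa\,\Sd(\mu)/\epsilon^2$.
The distance $\dW(\mu,P)$ is finite, and its definition gives $\Lambda(h)\geq\dW(\mu,P)-2\epsilon$ and $\E|X|\leq\E|Z|+\dW(\mu,P)$. Therefore
\[
(k-L\epsilon)\,\dW(\mu,P)\leq\kappa\,\Sd(\mu)/\epsilon^2+2\epsilon\,(k+L+L\,\E|Z|).
\]
The theorem follows on choosing $\epsilon=\min(\Sd(\mu)^{1/3},\,k/(2L))$, or on letting $\epsilon\downarrow0$ if $\Sd(\mu)=0$. \qed

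\section{Proof of Theorem~\ref{thm:smooth}: Smooth Function Control with Explicit Constants}

The second inequality holds because $\G^c\subseteq\max(c_1,c_2,c_3)\,\G$.
For the first, we may assume that $\Sd_c(\mu)<\infty$, so that the preliminaries of Appendix~\ref{sec:proof-main} apply.

\paragraph{Choosing the test function and translating}
Now let $\Lambda(f)\defeq\E[f(X)]-\E[f(Z)]$, with no added noise, and let
\[
\mathcal H\defeq\{f\in C^2:M_j(f)\leq c_j\text{ for }j=1,2,3\}.
\]
Applying Arzel\`a--Ascoli to $(f,\nabla f,\nabla^2f)$ shows as before that $\Lambda$ has a maximizer $h$ in $\mathcal H$.
Then $g\defeq\nabla h$ lies in $\G^c$.
Since $\mathcal H$ is translation invariant, the $C^2$ function $z\mapsto\Lambda(h(\cdot+z))$ is maximal at $0$, and so $\Lambda(\dv g)\leq0$.

\paragraph{Flowing}
Since $b\in C^3$, the flow is $C^3$ in $x$.
Fix unit vectors $v_1,v_2,v_3$, and let $y_i$, $y_{ij}$, and $y_{123}$ denote the corresponding directional derivatives of $\phi_t(x)$.
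By \eqref{eq:flow}, $|y_i|\leq e^{-kt}\leq1$.
The higher derivatives vanish at $t=0$ and satisfy
\begin{align*}
\partial_ty_{ij}&=(\nabla b)\,y_{ij}+\nabla^2b[y_i,y_j],\\
\partial_ty_{123}&=(\nabla b)\,y_{123}+\nabla^2b[y_{12},y_3]+\nabla^2b[y_{13},y_2]+\nabla^2b[y_{23},y_1]+\nabla^3b[y_1,y_2,y_3],
\end{align*}
with the derivatives of $b$ evaluated at $\phi_t(x)$.
As $\nabla b\preceq0$, any solution of $\partial_ty=(\nabla b)y+r$ with $y(0)=0$ obeys $|y(t)|\leq\int_0^t|r(s)|\,ds$.
Hence $M_2(\phi_t)\leq L_3t$ and $M_3(\phi_t)\leq L_4t+\frac32L_3^2t^2$, and the chain rule gives
\begin{align*}
M_1(h\circ\phi_t)&\leq c_1e^{-kt},\\
M_2(h\circ\phi_t)&\leq c_2e^{-2kt}+c_1L_3t,\\
M_3(h\circ\phi_t)&\leq c_3e^{-3kt}+3c_2L_3t+c_1\big(L_4t+\tfrac32L_3^2t^2\big).
\end{align*}
For the last line, apply the chain rule to mollifications of $h$, which lie in $\mathcal H$ and converge to $h$ locally in $C^2$.

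By the choice of $c$, the $j$-th right side equals $c_j-t+O(t^2)$.
Thus, for any $f\in\mathcal M$ and $\theta\in(0,1)$, the function $h\circ\phi_t+\theta tf$ lies in $\mathcal H$ for all small $t>0$, and
\[
\Lambda(h\circ\phi_t)-\Lambda(h)\leq-\theta t\,\Lambda(f).
\]
Divide by $t$, and let $t\downarrow0$, again using domination by $|b|$. Letting $\theta\uparrow1$ then yields $\Lambda(\inner{b}{g})\leq-\Lambda(f)$.

\paragraph{Adding}
The two inequalities and \eqref{eq:zero} give $\Lambda(f)\leq-\Lambda(\T g)=-\E[\T g(X)]\leq\Sd_c(\mu)$.
Since $f\in\mathcal M$ was arbitrary and $\mathcal M=-\mathcal M$, we conclude that $\dM(\mu,P)\leq\Sd_c(\mu)$. \qed

\end{document}
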